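\documentclass{article}
\usepackage[a4paper, scale=0.75, centering]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\op}{o_P(1)}
\newcommand{\xd}{x^\dagger}

\title{Regularization by Variational Gaussian Approximation for Poisson Data: A Dichotomy for the Hierarchical Parameter Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variational Gaussian approximation to a log-linear Poisson model can choose its own regularization parameter, as a stationary point of the evidence lower bound. We determine exactly when this gives a convergent regularization method. The forward operator is any injective operator on an infinite-dimensional Hilbert space whose detector responses form a compact set. The exact solution is fixed, nonzero and of finite penalty, the exposure tends to infinity, and convergence is in probability in the norm of the penalty. We prove that a convergent choice of stationary points exists if and only if the problem is severely ill-posed, in the sense that the singular values satisfy $\sigma_{\lceil ck\rceil}/\sigma_k\to0$ for every $c>1$. The largest stationary point is then such a choice. No choice of stationary points converges at an algebraic rate, however smooth the solution is. We then construct a different rule from the same variational output, which converges for every operator in this class. When the singular values decay like a power, its error is asymptotically within any prescribed factor greater than one of the error of the best parameter $\alpha\ge1$ chosen in hindsight. No source condition is needed for these results.
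\end{abstract}

\section{Introduction}

We study the variational Gaussian approximation (VGA) as a regularization method for inverse problems with Poisson data. In the log-linear model, which describes transmission tomography among other applications, the logarithm of the count intensity is a linear image $Ax$ of the unknown $x$. The VGA replaces the posterior under a Gaussian prior by the Gaussian $\mathcal N(\bar x,C)$ that maximizes the evidence lower bound.

Arridge, Ito, Jin and Zhang \cite{AIJZ} showed that this maximization is well posed, and interpreted it as Tikhonov regularization with an extra penalty on the covariance. They also used the bound to select the strength $\alpha$ of the prior, and proved that their hierarchical algorithm produces a monotone convergent sequence of parameters. They left open whether the VGA is a consistent regularization method, and at what rate it converges. Their experiments raised further questions. The selected $\alpha$ hardly changed between realizations of the data, it was smaller than the best $\alpha$ in every realization reported, and the algorithm appeared to have only one fixed point away from infinity.

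We answer these questions in the setting of classical regularization theory. The exact solution $\xd\neq0$ is a fixed element of the infinite-dimensional Hilbert space whose norm defines the penalty, errors are measured in that norm, and the exposure $t$ tends to infinity. We assume that $A$ is injective and that the detector responses form a compact set. Unless stated otherwise, we impose no source condition and no decay law on the singular values $\sigma_k$. All limits are in probability, for each fixed $\xd$. There are three main results.

First, we locate the stationary points of the hierarchical bound (Theorem \ref{thm:stat}). With probability tending to one, at most one of them has its mean in a given ball. This parameter is asymptotically deterministic, and so is its reconstruction error. Both are given by explicit spectral formulae.

Second, we prove a dichotomy (Theorem \ref{thm:dich}). Some choice of stationary points converges to $\xd$ if and only if
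\begin{equation}\label{eq:severe}
  \lim_{k\to\infty}\sigma_{\lceil ck\rceil}/\sigma_k=0\qquad\text{for every }c>1,
\end{equation}
and in that case the largest stationary point does. We call a problem \emph{severely ill-posed} if it satisfies \eqref{eq:severe}. Examples are $\sigma_k\asymp \exp(-k^q)$ with $q>0$. Thus the method fails on the problems usually regarded as the easier ones. For instance, if the eigenvalues of the Fisher information are asymptotic to a multiple of $k^{-2p}$ and the hyperprior is flat, then the largest stationary point gives
\begin{equation*}
  \frac{\|\bar x-\xd\|}{\|\xd\|}\longrightarrow\frac1{\sqrt{2p-1}}.
\end{equation*}
Even under \eqref{eq:severe}, the convergence is never algebraic in $t$ (Theorem \ref{thm:slow}).

Third, we show that a different parameter choice removes these defects (Theorem \ref{thm:oracle}). It uses only the means and effective dimensions of the VGA, and it converges for every operator in our class. If $\sigma_k\asymp k^{-p}$, its error comes within any prescribed factor greater than one of the smallest error over all $\alpha\geq1$. Under H\"older source conditions up to the saturation order of Tikhonov regularization, it then attains the usual exponents without knowing the smoothness.

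We now discuss earlier work. For Gaussian noise the VGA is exact, and the hierarchical choice is MacKay's evidence procedure \cite{MacKay}, also called generalized maximum likelihood. It is known to undersmooth smooth solutions when the spectrum decays polynomially; see Wahba \cite{Wahba}, Lukas \cite{Lukas} and Szab\'o, van der Vaart and van Zanten \cite{SVZ}. The failure of norm convergence for such spectra can be anticipated from these results. We are not aware of a necessary and sufficient condition over all spectra, even for Gaussian noise. Contraction rates for empirical Bayes posteriors are given in \cite{KSVZ,RS}, and for variational posteriors in \cite{ZG,RanS,NS}. They are derived under smoothness or prior mass conditions and do not decide convergence in the norm of the penalty. The accuracy of the VGA relative to the posterior \cite{KR} is a separate question. Rates for Tikhonov-type point estimators with Poisson data are developed in \cite{WH,HW}.

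Two of our tools have precedents. The linearization in Section \ref{sec:error} follows the approach to penalized likelihood in \cite{CO,Bach,MOBR}. Here it must also handle the coupling with the covariance, and it must remain valid when the error does not tend to zero. The rule in Section \ref{sec:rule} combines risk estimation \cite{CGPT}, comparison with an undersmoothed estimator \cite{LMR} and pairwise selection \cite{GL}. Sharp oracle inequalities for the Gaussian sequence model go back to \cite{CGPT}.

Section \ref{sec:setting} describes the model. Section \ref{sec:error} expands the error uniformly in $\alpha$. Section \ref{sec:hier} analyzes the hierarchical choice, and Section \ref{sec:rule} the new rule. Two appendices contain the estimates for the noise and for the derivative with respect to $\alpha$.

\section{Notation and problem setting}\label{sec:setting}

Let $X$ be a real, separable, infinite-dimensional Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We identify a detector with its response vector $a\in X$. The detectors form a compact set $\K\subset X$, which carries a finite Borel measure $\nu$. After rescaling, $\K$ lies in the unit ball. We set $(Ax)(a)=(a,x)$ and assume that $A:X\to L^2(\nu)$ is injective. This operator is Hilbert--Schmidt, with singular values $\sigma_1\ge\sigma_2\ge\dots>0$. The norm of $C(\K)$ is $\|\cdot\|_\infty$. For a finite signed measure $\lambda$ on $\K$ we write $H[\lambda]=\int a\otimes a\dd\lambda$.

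The exact solution is $\xd\in X\setminus\{0\}$. The datum $Y$ is a Poisson process on $\K$ with intensity
\begin{equation*}
  t\mu,\qquad \mu=e^{A\xd}\nu .
\end{equation*}
The prior has mean zero and covariance $\alpha^{-1}I$. A prior covariance $\alpha^{-1}\bar C_0$ is covered by taking $\|\bar C_0^{-1/2}\cdot\|$ as the norm of $X$. The model of \cite{AIJZ} is the finite-dimensional version with $t\nu=\sum_i\delta_{a_i}$. Our assumptions hold, for example, for injective integral operators with a continuous kernel on a compact domain and the $L^2$-prior. They also hold for planar transmission tomography with the $H^1$-prior.

Up to a constant, the lower bound of \cite[Proposition 3.1]{AIJZ} is
\begin{equation*}
 F_\alpha(\bar x,C)=\int A\bar x\dd Y-t\int e^{(a,\bar x)+\frac12(a,Ca)}\dd\nu-\tfrac\alpha2\|\bar x\|^2-\tfrac12\big[\tr(\alpha C-I)-\ln\det(\alpha C)\big].
\end{equation*}
It is defined for positive invertible $C$ such that $\alpha C-I$ is of trace class, and it is strictly concave. Its optimality system reads
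\begin{equation}\label{eq:opt}
 \alpha\bar x=\int a\dd Y-\int a\dd\lambda,\qquad C=(\alpha+H[\lambda])^{-1},\qquad \lambda=te^{A\bar x+v/2}\nu,\qquad v(a)=(a,Ca).
\end{equation}

\begin{proposition}\label{prop:exist}
For every $\alpha>0$ and every realization of $Y$, system \eqref{eq:opt} has exactly one solution $(\bar x_\alpha,C_\alpha,\lambda_\alpha,v_\alpha)$. It maximizes $F_\alpha$ and depends continuously on $\alpha$.
\end{proposition}
\begin{proof}
For $0\le v\in C(\K)$, let $x(v)$ minimize the strongly convex functional
\begin{equation*}
  J_v(x)=t\int e^{Ax+v/2}\dd\nu-\int Ax\dd Y+\tfrac\alpha2\|x\|^2,
\end{equation*}
and put $\Phi(v)(a)=(a,(\alpha+H[te^{Ax(v)+v/2}\nu])^{-1}a)$. Solutions of \eqref{eq:opt} correspond to fixed points of $\Phi$. The map $\Phi$ is continuous in $(v,\alpha)$. Each function $\Phi(v)$ takes values in $[0,1/\alpha]$ and is $2/\alpha$-Lipschitz. The theorems of Arzel\`a--Ascoli and Schauder therefore give a fixed point. Every solution is a critical point of the strictly concave $F_\alpha$, hence its unique maximizer. Continuity in $\alpha$ follows from the same compactness and from uniqueness.
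\end{proof}

The \emph{effective dimension} of the VGA is
\begin{equation*}
  d_\alpha=\tr(I-\alpha C_\alpha)=\int v_\alpha\dd\lambda_\alpha .
\end{equation*}
The hierarchical method adds the logarithm $(a_0-1)\ln\alpha-b_0\alpha$ of a Gamma hyperprior to the bound. We assume that either $a_0\ge1$ and $b_0>0$, or $(a_0,b_0)=(1,0)$, which is the flat hyperprior. By the envelope theorem, with $\alpha C$ as the variable, the function $\max F_\alpha+(a_0-1)\ln\alpha-b_0\alpha$ has derivative $G(\alpha)/2$, where
\begin{equation}\label{eq:G}
  G(\alpha)=\frac{d_\alpha+2(a_0-1)}{\alpha}-\|\bar x_\alpha\|^2-2b_0 .
\end{equation}
We call this function the \emph{hierarchical bound}, and the zeros of $G$ its \emph{stationary points}.

\begin{remark}
In finite dimension $m$ one has $\alpha\tr C_\alpha=m-d_\alpha$. The zeros of $G$ are then exactly the positive fixed points of the update \cite[(5.2)]{AIJZ}. That update increases $\alpha$ where $G>0$ and decreases it where $G<0$.
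\end{remark}

Let $H=H[\mu]$ be the Fisher information per unit exposure, with eigenpairs $(h_k,e_k)$ in decreasing order. Since $e^{-\|\xd\|}A^*A\le H\le e^{\|\xd\|}A^*A$, we have $h_k\asymp\sigma_k^2$. Define
\begin{equation*}
  D_j(\varepsilon)=\sum_k\Big(\frac{h_k}{\varepsilon+h_k}\Big)^j\quad(j=1,2),\qquad
  \rho_\alpha^2=\frac{D_1(\alpha/t)}{\alpha},\qquad V_\alpha=\frac{D_1(\alpha/t)-D_2(\alpha/t)}{\alpha}.
\end{equation*}
Both $D_j$ are decreasing, and $D_j(\varepsilon/c)\le c^jD_j(\varepsilon)$ for $c\ge1$. As $\varepsilon\to0$ we have $D_j(\varepsilon)\to\infty$, and $\varepsilon D_1(\varepsilon)\to0$ by dominated convergence.

All limits refer to $t\to\infty$, and ``w.h.p.'' means ``on an event whose probability tends to one''. The symbol $\op$ denotes a quantity that is bounded w.h.p.\ by a deterministic function of $t$ tending to zero, \emph{uniformly} over the hyperparameters under consideration. Constants $c$ may depend on the fixed problem, but not on $t$ or $\alpha$.

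\section{Error of the VGA for a given hyperparameter}\label{sec:error}

Throughout this section $\alpha_0>0$ is fixed, and constants may depend on it.

\subsection{Error decomposition}

Let $\xi=\int a\dd(Y-t\mu)$, which has mean zero and covariance $tH$. We introduce the resolvent, the bias, the propagated noise and the error:
\begin{equation*}
  R_\alpha=(\alpha+tH)^{-1},\qquad b_\alpha=\alpha R_\alpha\xd,\qquad n_\alpha=R_\alpha\xi,\qquad \Delta_\alpha=\bar x_\alpha-\xd .
\end{equation*}
The first equation of \eqref{eq:opt} can be written in either of the forms
\begin{align}
  \alpha\bar x_\alpha&=\xi-t\int a\,(e^{A\Delta_\alpha+v_\alpha/2}-1)\dd\mu,\label{eq:score}\\
  \Delta_\alpha&=n_\alpha-b_\alpha+r_\alpha,\qquad r_\alpha=-tR_\alpha\int a\,(e^{A\Delta_\alpha+v_\alpha/2}-1-A\Delta_\alpha)\dd\mu.\label{eq:decomp}
\end{align}
We shall use the norm $\|u\|_\alpha^2=\|u\|^2+(t/\alpha)\|Au\|_{L^2(\mu)}^2$ and the quantities
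\begin{equation*}
  v^0_\alpha(a)=(a,R_\alpha a),\qquad \omega_\alpha^2=\alpha\|v_\alpha^0\|_\infty\le1 .
\end{equation*}
Since $\alpha\|u\|_\alpha^2=(u,R_\alpha^{-1}u)$, we have
\begin{equation}\label{eq:norms}
  |(w,u)|\le(w,\alpha R_\alpha w)^{1/2}\|u\|_\alpha,\qquad
  \|Au\|_\infty\le\min(\|u\|,\omega_\alpha\|u\|_\alpha),\qquad
  \|b_\alpha\|_\alpha^2=(\xd,b_\alpha).
\end{equation}
By injectivity, $\alpha R_\alpha\to0$ strongly as $\alpha/t\to0$, and hence uniformly on the compact set $\K$. Therefore
\begin{equation}\label{eq:small}
  \omega_\alpha\to0\quad\text{and}\quad\|b_\alpha\|\le\|b_\alpha\|_\alpha\to0,\qquad\text{uniformly for }\alpha\le t^{3/4}.
\end{equation}
In particular, an error that is merely bounded in $\|\cdot\|_\alpha$ changes the log-intensity by a uniformly small amount. This is why we can linearize around $\xd$ even when $\bar x_\alpha$ does not converge.

The first lemma describes the noise. It is proved in Appendix \ref{app:noise}.

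\begin{lemma}\label{lem:noise}
Uniformly for $\alpha,\gamma\in[\alpha_0,t^{3/4}]$,
\begin{align}
 \|n_\alpha\|_\alpha^2&=(1+\op)\rho_\alpha^2,\qquad \|n_\alpha\|^2=V_\alpha+\op\rho_\alpha^2,\label{eq:n1}\\
 (n_\alpha,n_\gamma)&=\frac{D_1(\gamma/t)-D_1(\alpha/t)}{\alpha-\gamma}+\op\rho_\gamma^2\qquad(\gamma<\alpha),\label{eq:n2}\\
 (b_\alpha,n_\gamma)&=\op\,\|b_\alpha\|\,\rho_{\min(\alpha,\gamma)}.\label{eq:n3}
\end{align}
\end{lemma}

The second lemma bounds the remainder, which contains both the nonlinearity and the effect of the covariance.

\begin{lemma}\label{lem:rem}
If $\alpha\ge\alpha_0$ and $\|A\Delta_\alpha\|_\infty\le1$, then $v_\alpha\le e\,v_\alpha^0$ and
\begin{equation*}
  \|r_\alpha\|_\alpha\le c\big(\|A\Delta_\alpha\|_\infty\|\Delta_\alpha\|_\alpha+\alpha^{-1/2}\omega_\alpha\rho_\alpha\big).
\end{equation*}
\end{lemma}
\begin{proof}
We have $\lambda_\alpha\ge e^{-1}t\mu$, so $C_\alpha\le eR_\alpha$. This is the first claim. If $u=tR_\alpha\int af\dd\mu$, then $\alpha\|u\|_\alpha^2=t\int f\,Au\dd\mu$, and so $\|u\|_\alpha\le(t/\alpha)^{1/2}\|f\|_{L^2(\mu)}$. In \eqref{eq:decomp} the function $f$ satisfies $|f|\le c((A\Delta_\alpha)^2+v_\alpha^0)$. Since $t\int v_\alpha^0\dd\mu=D_1(\alpha/t)$,
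\begin{equation}\label{eq:v0}
  (t/\alpha)\|v_\alpha^0\|_{L^2(\mu)}^2\le\alpha^{-1}\omega_\alpha^2\rho_\alpha^2 ,
\end{equation}
and the estimate follows.
\end{proof}

\subsection{Uniform error expansion}

Call a family of deterministic sets $I_t\subset[\alpha_0,t^{3/4}]$ \emph{admissible} if $\sup_{\alpha\in I_t}\omega_\alpha\rho_\alpha\to0$. For fixed $M$, the intervals
\begin{equation*}
  I_t(M)=\{\alpha\le t^{3/4}:\rho_\alpha\le M\}
\end{equation*}
are admissible by \eqref{eq:small}. Their left endpoints tend to infinity, because $D_1(t^{-1/4})\to\infty$.

\begin{theorem}\label{thm:exp}
On an admissible family, w.h.p.\ $\|\Delta_\alpha\|_\alpha\le c(\rho_\alpha+\|b_\alpha\|_\alpha)$ for all $\alpha$, and
\begin{gather}
  \|A\Delta_\alpha\|_\infty+\|v_\alpha\|_\infty=\op,\qquad \tr(I-\alpha C_\alpha)^j=(1+\op)D_j(\alpha/t)\quad(j=1,2),\label{eq:e1}\\
  \|r_\alpha\|_\alpha=\op(\|b_\alpha\|+\rho_\alpha),\label{eq:e2}\\
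  \|\bar x_\alpha-\xd\|^2=\|b_\alpha\|^2+V_\alpha+\op(\|b_\alpha\|^2+\rho_\alpha^2).\label{eq:e3}
\end{gather}
\end{theorem}
\begin{proof}
Let $v\in C(\K)$ satisfy $0\le v\le ev_\alpha^0$, and let $\|u\|_\alpha\le1/\omega_\alpha$, so that $\|Au\|_\infty\le1$. For the functional $J_v$ of Proposition \ref{prop:exist},
\begin{equation*}
 (\nabla J_v(\xd+u),u)=\alpha\|u\|^2+t\int e^{v/2}(e^{Au}-1)Au\dd\mu+t\int(e^{v/2}-1)Au\dd\mu-(\xi-\alpha\xd,u).
\end{equation*}
We use $(e^z-1)z\ge e^{-1}z^2$ for $|z|\le1$ in the first integral, and \eqref{eq:v0} in the second. This gives
\begin{equation}\label{eq:coerc}
 \alpha^{-1}(\nabla J_v(\xd+u),u)\ge e^{-1}\|u\|_\alpha^2-\vartheta\|u\|_\alpha,\qquad \vartheta=\|n_\alpha-b_\alpha\|_\alpha+c\,\omega_\alpha\rho_\alpha .
\end{equation}
By \eqref{eq:n1}, w.h.p.\ $\vartheta\le c(\rho_\alpha+\|b_\alpha\|_\alpha)$, and thus $\omega_\alpha\vartheta=\op$. The radial derivative of the convex functional $J_v$ is then positive on the sphere $\|u\|_\alpha=1/\omega_\alpha$. Its minimizer lies inside this sphere, and \eqref{eq:coerc} yields $\|x(v)-\xd\|_\alpha\le e\vartheta$.

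In particular $\|A(x(v)-\xd)\|_\infty\le1$, so $\Phi(v)\le ev_\alpha^0$. Schauder's theorem gives a fixed point in $\{0\le v\le ev_\alpha^0\}$, which is $v_\alpha$ by uniqueness. This proves the bound on $\|\Delta_\alpha\|_\alpha$ and the first part of \eqref{eq:e1}. Consequently
\begin{equation}\label{eq:hess}
  (1-\op)\,tH\le H[\lambda_\alpha]\le(1+\op)\,tH,
\end{equation}
and the min-max principle gives the second part of \eqref{eq:e1}.

Next we apply Lemma \ref{lem:rem}, using both $\|A\Delta_\alpha\|_\infty=\op$ and $\|A\Delta_\alpha\|_\infty\le\|\Delta_\alpha\|$:
\begin{equation*}
 \|r_\alpha\|_\alpha\le c\big(\|A\Delta_\alpha\|_\infty\rho_\alpha+\|\Delta_\alpha\|\,\|b_\alpha\|_\alpha+\omega_\alpha\rho_\alpha\big)=\op(\rho_\alpha+\|\Delta_\alpha\|).
\end{equation*}
Since $\|\Delta_\alpha\|\le2\rho_\alpha+\|b_\alpha\|+\|r_\alpha\|_\alpha$ w.h.p., we obtain \eqref{eq:e2}. Finally, \eqref{eq:e3} follows from \eqref{eq:decomp}, \eqref{eq:n1}, \eqref{eq:n3} and \eqref{eq:e2}.
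\end{proof}

\begin{corollary}\label{cor:apriori}
If $\alpha=\alpha(t)\le t^{3/4}$ and $\rho_\alpha\to0$, then $\bar x_\alpha\to\xd$ in probability. The choice $\alpha=\sqrt t$ has these properties for every $A$ and $\xd$ as in Section \ref{sec:setting}.
\end{corollary}
\begin{proof}
Use \eqref{eq:e3}, \eqref{eq:small} and $V_\alpha\le\rho_\alpha^2$. For $\alpha=\sqrt t$ and $\varepsilon=\alpha/t$ we have $\rho_\alpha^2=\varepsilon D_1(\varepsilon)\to0$.
\end{proof}

\section{Hyperparameter choice by the lower bound}\label{sec:hier}

\subsection{Location and uniqueness of stationary points}

Let $\kappa=\|\xd\|^2+2b_0$. We define the deterministic numbers $\alpha_t$ and $E_t$ by
\begin{equation}\label{eq:alphat}
  \kappa\,\alpha_t=D_2(\alpha_t/t),\qquad E_t=V_{\alpha_t}=\kappa\Big(\frac{D_1(\alpha_t/t)}{D_2(\alpha_t/t)}-1\Big).
\end{equation}
The first equation has a unique solution, and $\alpha_t\to\infty$, $\alpha_t=o(\sqrt t)$. The ratio $\varepsilon=\alpha_t/t$ solves $D_2(\varepsilon)/\varepsilon=\kappa t$. It therefore decreases continuously to zero and takes every positive value. Note also that $\rho_{\alpha_t}^2=\kappa+E_t$.

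We first exclude large stationary points.

\begin{lemma}\label{lem:large}
W.h.p., $G(\alpha)<0$ for all $\alpha\ge t^{3/4}$.
\end{lemma}
\begin{proof}
Take the inner product of \eqref{eq:score} with $\Delta_\alpha$. Since $(e^{z+v/2}-1)z\ge(e^{v/2}-1)z$ and $0\le v_\alpha\le1/\alpha$, we get
\begin{equation*}
  \alpha\|\Delta_\alpha\|\le\alpha\|\xd\|+\|\xi\|+ct/\alpha .
\end{equation*}
As $\mathbb E\|\xi\|^2=t\tr H$, the means $\bar x_\alpha$ are w.h.p.\ uniformly bounded for $\alpha\ge t^{3/4}$. Hence $d_\alpha\le ct/\alpha$, and the first term in \eqref{eq:G} tends to zero. This settles the case $b_0>0$.

If $(a_0,b_0)=(1,0)$ and $G(\alpha)\ge0$, then $\alpha^2\|\bar x_\alpha\|^2\le\alpha d_\alpha\le ct$. Thus both $\bar x_\alpha$ and $\alpha\bar x_\alpha/t$ tend to zero. On the other hand, \eqref{eq:score} then gives $\alpha\bar x_\alpha/t=\int a(e^{A\xd}-1)\dd\nu+\op$. This integral is nonzero, since its inner product with $\xd$ is positive. So w.h.p.\ there is no such $\alpha$.
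\end{proof}

\begin{lemma}\label{lem:G}
On an admissible family,
\begin{equation}\label{eq:Gexp}
  G(\alpha)=D_2(\alpha/t)/\alpha-\kappa+\op(1+\rho_\alpha^2).
\end{equation}
On $I_t(M)$, the function $G$ is w.h.p.\ continuously differentiable, and
\begin{equation}\label{eq:Gder}
  \alpha G'(\alpha)\le-D_2(\alpha/t)/\alpha+\op .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:norms} and Theorem \ref{thm:exp}, $|(\xd,\Delta_\alpha)|\le\|b_\alpha\|_\alpha\|\Delta_\alpha\|_\alpha=\op(1+\rho_\alpha)$. Thus \eqref{eq:e3} gives
\begin{equation*}
 \|\bar x_\alpha\|^2=\|\xd\|^2+V_\alpha+\op(1+\rho_\alpha^2).
\end{equation*}
The first term in \eqref{eq:G} is $(1+\op)\rho_\alpha^2$, by \eqref{eq:e1} and $D_1(t^{-1/4})\to\infty$. Since $\rho_\alpha^2-V_\alpha=D_2(\alpha/t)/\alpha$, this proves \eqref{eq:Gexp}. The derivative is treated in Appendix \ref{app:deriv}.
\end{proof}

\begin{theorem}\label{thm:stat}
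Under the assumptions of Section \ref{sec:setting}, the following hold.
\begin{itemize}
\item[\rm(i)] Fix $M>0$. W.h.p., at most one stationary point $\alpha>0$ satisfies $\|\bar x_\alpha\|\le M$. Whenever it exists,
\begin{gather*}
  \alpha=(1+\op)\alpha_t,\qquad
  \|\bar x_\alpha-\xd\|^2=E_t+\op=\tr(C_\alpha-\alpha C_\alpha^2)+\op,\\
  \|A(\bar x_\alpha-\xd)\|_{L^2(\mu)}^2=(\kappa+\op)\,\alpha_t/t,
\end{gather*}
and $\|T(\bar x_\alpha-\xd)\|=\op$ for every fixed compact operator $T$ from $X$ to a Hilbert space.
\item[\rm(ii)] Suppose that $\limsup E_t<\infty$. Then w.h.p.\ there is a largest stationary point $\hat\alpha$, and it is the point described in {\rm(i)} for every sufficiently large fixed $M$.
\item[\rm(iii)] Suppose in addition that
\begin{equation}\label{eq:extra}
   D_1(\varepsilon)\sup_{a\in\K}\,(a,\varepsilon(\varepsilon+H)^{-1}a)\to0\qquad(\varepsilon\to0).
\end{equation}
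Then for each fixed $\alpha_0>0$, w.h.p.\ $\hat\alpha$ is the only stationary point in $[\alpha_0,\infty)$, and it maximizes the hierarchical bound on this interval.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $G(\alpha)=0$ and $\|\bar x_\alpha\|\le M$. By Lemma \ref{lem:large} we may assume $\alpha\le t^{3/4}$. Put $c_M=e^{-M-\|\xd\|}$. Then $\lambda_\alpha\ge c_Mt\mu$, so $d_\alpha\ge c_MD_1(\alpha/t)$. Also $d_\alpha\le\alpha(M^2+2b_0)$ by \eqref{eq:G}. Hence $\alpha\in I_t(M')$ for a constant $M'$.

Now \eqref{eq:Gexp} gives $D_2(\alpha/t)/\alpha=\kappa+\op$. The left side is at most $\kappa\alpha_t/\alpha$ if $\alpha\ge\alpha_t$, and at least $\kappa\alpha_t/\alpha$ if $\alpha\le\alpha_t$. Thus $\alpha/\alpha_t=1+\op$. Between two such stationary points we would have $\alpha G'(\alpha)\le-\kappa+\op$, by \eqref{eq:Gder} and the monotonicity of $D_2$. So w.h.p.\ there is at most one.

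Since $\rho_\alpha\le M'$ and $\alpha/\alpha_t=1+\op$, we have $V_\alpha=E_t+\op$. The two expressions for $\|\Delta_\alpha\|^2$ follow from \eqref{eq:e3} and \eqref{eq:e1}. Moreover $\|\Delta_\alpha\|_\alpha^2=\rho_\alpha^2+\op$, by \eqref{eq:small}, \eqref{eq:n1} and \eqref{eq:e2}. Subtracting $\|\Delta_\alpha\|^2$ gives $(t/\alpha)\|A\Delta_\alpha\|^2_{L^2(\mu)}=\kappa+\op$. Finally, $\|T\Delta_\alpha\|\le\|T(\alpha R_\alpha)^{1/2}\|\,\|\Delta_\alpha\|_\alpha$, and the operator norm tends to zero because $T$ is compact.

(ii) Here $\rho_{\alpha_t/2}^2\le4(\kappa+E_t)$ is bounded, so $[\alpha_t/2,t^{3/4}]\subset I_t(M')$ for some $M'$. By \eqref{eq:Gexp}, w.h.p.\ $G(\alpha_t/2)>0$. Continuity and Lemma \ref{lem:large} give a largest zero, which lies in this interval. Its mean is bounded by Theorem \ref{thm:exp}.

(iii) By \eqref{eq:extra}, the intervals $[\alpha_0,t^{3/4}]$ are admissible. Boundedness of $E_t$ means that $D_2\ge cD_1$ near zero. Hence \eqref{eq:Gexp} shows that $\rho_\alpha$ is w.h.p.\ bounded at every stationary point in this interval, and then so is $\|\bar x_\alpha\|$. By (i) and Lemma \ref{lem:large}, $\hat\alpha$ is the only zero in $[\alpha_0,\infty)$. Since $G'(\hat\alpha)<0$, it is the maximizer.
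\end{proof}

\begin{remark}
Theorem \ref{thm:stat} gives a mechanism for the stability of the selected parameter observed in \cite[Section 6.3]{AIJZ}. The stationarity condition balances $d_\alpha\approx D_1$ against $\alpha(\|\bar x_\alpha\|^2+2b_0)$. The noise contributes about $D_1-D_2$ to the latter, by a law of large numbers, and what remains is the deterministic equation \eqref{eq:alphat}. Part (iii) is an asymptotic form of the uniqueness suggested in \cite[Remark 5.2]{AIJZ}. For a periodic convolution on $L^2$ with Fourier coefficients of order $(1+|k|)^{-p}$, the left side of \eqref{eq:extra} is of order $\varepsilon^{1-1/p}$, so part (iii) applies when $p>1$.
\end{remark}

\subsection{The dichotomy}

It remains to decide when $E_t$ tends to zero.

\begin{lemma}\label{lem:spec}
We have $E_t\to0$ if and only if \eqref{eq:severe} holds. If $\sigma_k\asymp k^{-p}$, then $D_1$, $D_2$ and $D_1-D_2$ are all of order $\varepsilon^{-1/(2p)}$. If $h_k\sim ck^{-2p}$, then $E_t\to\kappa/(2p-1)$.
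\end{lemma}
\begin{proof}
By \eqref{eq:alphat}, $E_t\to0$ means that $D_2(\varepsilon)/D_1(\varepsilon)\to1$. Let $N(\varepsilon)=\#\{k:h_k>\varepsilon\}$. We show that both this limit and \eqref{eq:severe} are equivalent to
\begin{equation}\label{eq:slow}
  N(\varepsilon/2)/N(\varepsilon)\to1\qquad(\varepsilon\to0).
\end{equation}

In \eqref{eq:severe} we may replace $\sigma_k$ by $h_k$. Suppose it holds, fix $c>1$, and let $k=N(\varepsilon)+1$. For small $\varepsilon$ we have $h_{\lceil ck\rceil}\le h_k/2\le\varepsilon/2$, so $N(\varepsilon/2)<\lceil ck\rceil$. This gives \eqref{eq:slow}. Conversely, if $h_{\lceil ck\rceil}>\delta h_k$ for some $\delta>0$ and infinitely many $k$, then $N(\delta h_k)\ge ck$ and $N(h_k)<k$. This contradicts \eqref{eq:slow}, iterated finitely many times.

With $s_k=h_k/(\varepsilon+h_k)$ we have $D_1-D_2=\sum s_k(1-s_k)$. Termwise comparison gives
\begin{equation*}
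  |D_1-N(\varepsilon)|\le2(D_1-D_2),\qquad N(\varepsilon/2)-N(\varepsilon)\le\tfrac92(D_1-D_2).
\end{equation*}
Thus $D_2/D_1\to1$ implies \eqref{eq:slow}. For the converse we use
\begin{equation}\label{eq:int}
  D_1(\varepsilon)=\int_0^\infty\frac{N(\varepsilon u)}{(1+u)^2}\dd u,\qquad D_2(\varepsilon)=\int_0^\infty\frac{2uN(\varepsilon u)}{(1+u)^3}\dd u .
\end{equation}
Under \eqref{eq:slow}, the ratio $N(\varepsilon u)/N(\varepsilon)$ tends to one for each $u$. For small $\varepsilon$ it is at most $2\max(1,u^{-1/2})$, by iterating $N(\varepsilon/2)\le\sqrt2N(\varepsilon)$. Dominated convergence yields $D_1\sim N\sim D_2$.

If $\sigma_k\asymp k^{-p}$, then $p>1/2$, since $A$ is Hilbert--Schmidt. Put $\theta=1/(2p)$. The bound $s_k\le\min(1,h_k/\varepsilon)$ gives $D_1\le c\varepsilon^{-\theta}$. The indices $\varepsilon^{-\theta}\le k\le2\varepsilon^{-\theta}$ give matching lower bounds for $D_2$ and $D_1-D_2$. If $h_k\sim ck^{-2p}$, then $N(\varepsilon u)/N(\varepsilon)\to u^{-\theta}$. By \eqref{eq:int}, $D_1/N\to\Gamma(1-\theta)\Gamma(1+\theta)$ and $D_2/N\to\Gamma(2-\theta)\Gamma(1+\theta)$. Hence $D_2/D_1\to1-\theta$ and $E_t\to\kappa\theta/(1-\theta)$.
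\end{proof}

A \emph{stationary choice} is any family of random parameters $\alpha=\alpha(t)$ such that $G(\alpha)=0$ w.h.p. It may select global or local maximizers of the hierarchical bound, and it may even depend on $\xd$.

\begin{theorem}\label{thm:dich}
Under the assumptions of Section \ref{sec:setting}, the following are equivalent.
\begin{itemize}
\item[\rm(a)] The problem is severely ill-posed in the sense of \eqref{eq:severe}.
\item[\rm(b)] W.h.p.\ there is a largest stationary point $\hat\alpha$, and $\bar x_{\hat\alpha}\to\xd$ in probability.
\item[\rm(c)] Some stationary choice satisfies $\bar x_\alpha\to\xd$ in probability.
\end{itemize}
If $\sigma_k\asymp k^{-p}$, then w.h.p.\ $\hat\alpha\asymp t^{1/(2p+1)}$, and there is $c>0$ such that w.h.p.\ every stationary point has $\|\bar x_\alpha-\xd\|\ge c$. If moreover $h_k\sim c'k^{-2p}$, then
\begin{equation*}
  \|\bar x_{\hat\alpha}-\xd\|^2\longrightarrow\frac{\|\xd\|^2+2b_0}{2p-1}\qquad\text{in probability.}
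\end{equation*}
\end{theorem}
\begin{proof}
Under (a), $E_t\to0$ by Lemma \ref{lem:spec}, and Theorem \ref{thm:stat}(i)--(ii) gives (b). Clearly (b) implies (c). Under (c), w.h.p.\ $\|\bar x_\alpha\|\le\|\xd\|+1$. Theorem \ref{thm:stat}(i) then gives $E_t=\|\bar x_\alpha-\xd\|^2+\op=\op$. Since $E_t$ is deterministic, it tends to zero, and Lemma \ref{lem:spec} gives (a).

If $\sigma_k\asymp k^{-p}$, then $\alpha_t\asymp t^{1/(2p+1)}$ and $E_t\asymp1$ by Lemma \ref{lem:spec}. A stationary point either has $\|\bar x_\alpha\|>\|\xd\|+1$, and so error greater than one, or is covered by Theorem \ref{thm:stat}(i). The remaining claims follow from Theorem \ref{thm:stat}(ii) and Lemma \ref{lem:spec}.
\end{proof}

\begin{remark}
For transmission tomography on the disc with $X=H_0^1$, the Sobolev estimates for the Radon transform \cite[Section II.5]{Natterer} give $\sigma_k\asymp k^{-3/4}$. Hence no stationary choice converges in $H^1$, although $\bar x_{\hat\alpha}$ converges in $L^2$ by Theorem \ref{thm:stat}. For an integral equation with the $L^2$-prior and $\sigma_k\asymp k^{-p}$, convergence fails in $L^2$ itself.
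\end{remark}

The next result shows that smoothness of $\xd$ cannot make the convergence fast.

\begin{theorem}\label{thm:slow}
Under the assumptions of Section \ref{sec:setting}, no stationary choice satisfies $\|\bar x_\alpha-\xd\|=\op\,\alpha_t^{-1/2}$. Moreover, none satisfies $\|\bar x_\alpha-\xd\|=O_P(t^{-\delta})$ for any $\delta>0$.
\end{theorem}
\begin{proof}
Suppose that $\|\Delta_\alpha\|=\op\alpha_t^{-1/2}$. By Theorem \ref{thm:stat}(i) and its proof, $\alpha/\alpha_t=1+\op$, and $\rho_\alpha$ and $\|\Delta_\alpha\|_\alpha$ are w.h.p.\ bounded. Lemma \ref{lem:rem} gives $\|r_\alpha\|=\op\alpha_t^{-1/2}$, and so the same bound holds for $n_\alpha-b_\alpha$.

Choose $t=t_k\to\infty$ such that $\alpha_t=th_k$, and put $\zeta_k=(\xi,e_k)/\sqrt{th_k}$. Then
\begin{equation*}
 (n_\alpha-b_\alpha,e_k)=\frac{\sqrt{\alpha_t}\,\zeta_k-\alpha(\xd,e_k)}{\alpha+\alpha_t}.
\end{equation*}
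It follows that $\zeta_k=(1+\op)z_k+\op$, where $z_k=\sqrt{\alpha_t}(\xd,e_k)$ is deterministic. The variable $\zeta_k$ has mean zero, variance one and fourth moment at most $3+1/\alpha_t$. So $z_k$ is bounded, and $\zeta_k-z_k\to0$ in probability. By the fourth moment bound this convergence also holds in $L^2$, which contradicts $\operatorname{Var}\zeta_k=1$.

Now suppose that the error is $O_P(t^{-\delta})$. Then $D_2/D_1\to1$, by Theorem \ref{thm:dich} and Lemma \ref{lem:spec}. Since $-\varepsilon D_1'=D_1-D_2$, we get $D_1(\varepsilon)=O(\varepsilon^{-\delta})$. Hence $\kappa\alpha_t\le D_1(1/t)=O(t^\delta)$ and $t^{-\delta}=o(\alpha_t^{-1/2})$. This contradicts the first part.
\end{proof}

For example, if $\sigma_k\asymp e^{-k}$, then $\alpha_t\asymp\ln t$. The error is then never of smaller order than $(\ln t)^{-1/2}$, even if $\xd$ is a singular vector of $A$.

\section{A convergent choice of the hyperparameter}\label{sec:rule}

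We now construct a rule that aims at the reconstruction error itself. To compare two parameters, we measure the distance from each mean to a third, undersmoothed mean. By \eqref{eq:n2}, the correlation between their noise terms is a divided difference of effective dimensions, so it can be corrected from the output of the VGA.

Fix a tolerance $\delta\in(0,1/10]$. The candidates form the interval
\begin{equation*}
  \mathcal A_t=\Big\{0<\alpha\le t^{3/4}:\ \tr\big(tA^*A(\alpha+tA^*A)^{-1}\big)\le\alpha\Big\},
\end{equation*}
which does not depend on $\xd$ and contains $\sqrt t$ for large $t$. For $\gamma<\alpha$ set
\begin{equation*}
  U_\gamma(\alpha)=\|\bar x_\alpha-\bar x_\gamma\|^2+2\,\frac{d_\gamma-d_\alpha}{\alpha-\gamma}+\delta\,\frac{d_\alpha}{\alpha}.
\end{equation*}
We define $\tilde\alpha$ as the smallest minimizer over $\alpha\in\mathcal A_t$ of
\begin{equation}\label{eq:rule}
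  \max_{\beta\in\mathcal A_t}\Theta(\alpha,\beta),\qquad \Theta(\alpha,\beta)=U_\gamma(\alpha)-U_\gamma(\beta),\quad\gamma=\delta\min(\alpha,\beta).
\end{equation}
The extrema are attained by Proposition \ref{prop:exist}.

\begin{theorem}\label{thm:oracle}
Under the assumptions of Section \ref{sec:setting}, w.h.p.
\begin{equation}\label{eq:oracle1}
  \|\bar x_{\tilde\alpha}-\xd\|^2\le(1+5\delta)\inf_{\alpha>0}\Big(\|\bar x_\alpha-\xd\|^2+\delta\,\frac{d_\alpha}\alpha\Big),
\end{equation}
and $\bar x_{\tilde\alpha}\to\xd$ in probability. If $\sigma_k\asymp k^{-p}$, there is a constant $c$, depending on $A$ and $\xd$ but not on $\delta$, such that w.h.p.
\begin{equation}\label{eq:oracle2}
  \|\bar x_{\tilde\alpha}-\xd\|^2\le(1+c\delta)\inf_{\alpha\ge1}\|\bar x_\alpha-\xd\|^2 .
\end{equation}
\end{theorem}
\begin{proof}
Write $L(\alpha)=\|\Delta_\alpha\|^2+\delta d_\alpha/\alpha$ and $W_\alpha=\|b_\alpha\|^2+\rho_\alpha^2$. Since $H$ and $A^*A$ are comparable, $\rho_\alpha$ is bounded above on $\mathcal A_t$ and bounded away from zero to the left of $\mathcal A_t$. All parameters in \eqref{eq:rule} thus lie in $I_t(M)$, with $M$ depending on $\delta$. On this set Theorem \ref{thm:exp} gives
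\begin{equation}\label{eq:L}
  L(\alpha)=(1+\op)\big(\|b_\alpha\|^2+V_\alpha+\delta\rho_\alpha^2\big).
\end{equation}

\emph{Step 1: comparison of two candidates.} Let $\beta\le\alpha$ in $\mathcal A_t$ and $\gamma=\delta\beta$. Expanding the square,
\begin{equation*}
  U_\gamma(\alpha)=L(\alpha)+\|\Delta_\gamma\|^2-2\Big[(\Delta_\alpha,\Delta_\gamma)-\frac{d_\gamma-d_\alpha}{\alpha-\gamma}\Big].
\end{equation*}
Since $\alpha-\gamma\ge9\gamma$, replacing $d_\gamma$ and $d_\alpha$ by $D_1(\gamma/t)$ and $D_1(\alpha/t)$ changes the bracket by $\op\rho_\gamma^2$. By \eqref{eq:n2}, \eqref{eq:n3} and \eqref{eq:e2}, the bracket therefore equals $(b_\alpha,b_\gamma)+\op(W_\alpha+W_\gamma)$. The same holds with $\beta$ in place of $\alpha$. As $W_\gamma\le\delta^{-2}W_\beta$, we obtain
\begin{equation*}
  \Theta(\alpha,\beta)=L(\alpha)-L(\beta)-2(b_\alpha-b_\beta,b_\gamma)+\op(W_\alpha+W_\beta).
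\end{equation*}
For every $h\ge0$,
\begin{equation*}
  0\le\Big(\frac\alpha{\alpha+h}-\frac\beta{\beta+h}\Big)\frac\gamma{\gamma+h}
   =\frac{(\alpha-\beta)\gamma h}{(\alpha+h)(\beta+h)(\gamma+h)}
   \le\delta\,\frac\alpha{\alpha+h}\,\frac\beta{\beta+h}.
\end{equation*}
Hence $0\le2(b_\alpha-b_\beta,b_\gamma)\le\delta(\|b_\alpha\|^2+\|b_\beta\|^2)$. By \eqref{eq:L} and the antisymmetry of $\Theta$, there is $\eta=\delta+o(1)$ such that w.h.p.
\begin{equation}\label{eq:pair}
  |\Theta(\alpha,\beta)-L(\alpha)+L(\beta)|\le\eta\,(L(\alpha)+L(\beta))\qquad\text{for all }\alpha,\beta\in\mathcal A_t .
\end{equation}

\emph{Step 2: selection.} Let $\alpha_*$ minimize $L$ on $\mathcal A_t$, with value $L_*$. By \eqref{eq:rule} and \eqref{eq:pair},
\begin{equation*}
  (1-\eta)L(\tilde\alpha)-(1+\eta)L_*\le\Theta(\tilde\alpha,\alpha_*)\le\max_\beta\Theta(\alpha_*,\beta)\le2\eta L_* .
\end{equation*}
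So $L(\tilde\alpha)\le\frac{1+3\eta}{1-\eta}L_*\le(1+\frac92\delta)L_*$ w.h.p. Moreover $L_*\le L(\sqrt t)=\op$, as in Corollary \ref{cor:apriori}. This proves convergence.

\emph{Step 3: parameters outside $\mathcal A_t$.} Let $\alpha$ lie to the left of $\mathcal A_t$. Either $\|\Delta_\alpha\|>1$, or $\lambda_\alpha\ge e^{-1}t\mu$ and hence $d_\alpha/\alpha\ge e^{-1}\rho_\alpha^2$. In both cases $L(\alpha)$ exceeds a positive constant, and so w.h.p.\ exceeds $L_*$.

For the other side, put $\alpha_1=t^{3/4}$. Then $\|b_{\alpha_1}\|\ge ct^{-1/4}$ and $\rho_{\alpha_1}=o(t^{-1/4})$, so $L(\alpha_1)=(1+\op)\|b_{\alpha_1}\|^2=\op$. Consider $\alpha>\alpha_1$ with $\|\Delta_\alpha\|^2\le L(\alpha_1)$. Both $\rho_\alpha$ and $\|n_\alpha\|_\alpha$ decrease in $\alpha$, so they are $\op t^{-1/4}$. Lemma \ref{lem:rem} and \eqref{eq:decomp} give first $\|\Delta_\alpha\|_\alpha\le2\|b_\alpha\|_\alpha+\op$, and then
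\begin{equation*}
  \|b_\alpha\|\le\big(1+c\|b_\alpha\|_\alpha+\op\big)\|\Delta_\alpha\|+\op t^{-1/4}.
\end{equation*}
As $\|b_\alpha\|_\alpha\le\|\xd\|$, this implies $\|b_\alpha\|=\op$. Then $\|b_\alpha\|_\alpha^2=(\xd,b_\alpha)=\op$ as well. Since $\|b_\alpha\|\ge\|b_{\alpha_1}\|$, we conclude that
\begin{equation}\label{eq:right}
  \inf_{\alpha>\alpha_1}\|\Delta_\alpha\|^2\ge(1-\op)L(\alpha_1)\ge(1-\op)L_* .
\end{equation}
Together with Step 2, this proves \eqref{eq:oracle1}.

\emph{Step 4: power decay.} By Lemma \ref{lem:spec} there is $c_0>0$ with $V_\alpha\ge c_0\rho_\alpha^2$ for all $\alpha\le t^{3/4}$ and large $t$. On $\mathcal A_t$, \eqref{eq:e1} and \eqref{eq:e3} then give $L(\alpha)\le(1+2\delta/c_0)\|\Delta_\alpha\|^2$ w.h.p.

Let $\alpha\ge1$ lie to the left of $\mathcal A_t$, so that $\rho_\alpha$ is bounded away from zero. Suppose that $\|\Delta_\alpha\|^2\le L_*=\op$. Lemma \ref{lem:rem}, \eqref{eq:small} and \eqref{eq:n1} give $\|r_\alpha\|_\alpha=\op\rho_\alpha$. Therefore $\|\Delta_\alpha\|\ge(\sqrt{c_0}-\op)\rho_\alpha$, which contradicts $\|\Delta_\alpha\|=\op$. So w.h.p.\ there is no such $\alpha$. With \eqref{eq:right}, we get $L_*\le(1+2\delta/c_0)\inf_{\alpha\ge1}\|\Delta_\alpha\|^2$ w.h.p., and \eqref{eq:oracle2} follows from Step 2.
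\end{proof}

Convergence rates follow by evaluating the right side of \eqref{eq:oracle1}.

\begin{corollary}\label{cor:rates}
Let $\xd$ lie in the range of $H^\tau$ for some $0<\tau\le1$. If $\sigma_k\asymp k^{-p}$, then
\begin{equation*}
  \|\bar x_{\tilde\alpha}-\xd\|=O_P\big(t^{-2p\tau/(4p\tau+2p+1)}\big).
\end{equation*}
If \eqref{eq:severe} holds, then $\|\bar x_{\tilde\alpha}-\xd\|=O_P(t^{-q})$ for every $q<\tau/(2\tau+1)$.
\end{corollary}
\begin{proof}
We have $\|b_\alpha\|\le c(\alpha/t)^\tau$. In the first case $D_1(\varepsilon)\asymp\varepsilon^{-1/(2p)}$, and we take $\alpha/t=t^{-2p/(4p\tau+2p+1)}$. In the second case $D_1$ grows more slowly than any power of $1/\varepsilon$, as in the proof of Theorem \ref{thm:slow}, and we take $\alpha/t=t^{-1/(2\tau+1)}$. Both choices satisfy $\alpha\le t^{3/4}$ and $\rho_\alpha\to0$. Now apply \eqref{eq:oracle1} and \eqref{eq:L}.
\end{proof}

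\begin{remark}
For $\tau\le1/2$, the ranges of $H^\tau$ and $(A^*A)^\tau$ coincide by the Heinz inequality, so the hypothesis is the classical source condition. The first exponent in Corollary \ref{cor:rates} equals the minimax exponent for the corresponding problem with Gaussian white noise \cite{Cavalier}.
\end{remark}

\begin{remark}
Let $\sigma_k\asymp k^{-p}$. Step 4 shows that every convergent choice $\alpha\geq1$ has $\rho_\alpha=\op$. Since $\rho_{M\alpha_t}^2\ge\kappa/M^2$ for $M\ge1$, such a choice satisfies $\hat\alpha/\alpha=\op$. The hierarchical parameter is thus smaller than the error-minimizing one, as seen in \cite[Section 6.3]{AIJZ}, and their ratio tends to zero as the exposure grows.
\end{remark}

\section{Conclusions}

For injective operators with a compact set of detector responses, and nonzero solutions of finite penalty, the VGA with a suitable parameter is a convergent regularization method. Its hierarchical parameter choice can converge in the norm of the penalty exactly when the problem is severely ill-posed, and it never converges at an algebraic rate. The rule \eqref{eq:rule} converges for all these operators. For power decay of the singular values, it nearly attains the smallest error over $\alpha\ge1$.

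The results are asymptotic and hold for each fixed solution. They do not cover solutions of infinite penalty, such as typical draws from the prior. We have also not excluded additional stationary points with small $\alpha$ and diverging mean, except on $[\alpha_0,\infty)$ under the hypotheses of Theorem \ref{thm:stat}(iii). Such points do not affect the dichotomy, but they could attract an iteration started from a small value. The behavior of the new rule at moderate exposure remains to be tested numerically.

\appendix

\section{On the noise term}\label{app:noise}

We prove Lemma \ref{lem:noise}. The function $D_1$ may grow arbitrarily slowly, so a union bound over a geometric grid in $\alpha$ need not converge. We take union bounds only over points along which $D_1$ grows geometrically. Throughout, $\delta\in(0,1)$ is arbitrary and fixed, and $\bar D(\alpha)=D_1(\alpha/t)$.

\medskip\noindent\emph{The first part of \eqref{eq:n1}.} Let $Q(\alpha)=(\xi,R_\alpha\xi)=\alpha\|n_\alpha\|_\alpha^2$. The cumulant formula for compensated Poisson integrals gives, for $\alpha\ge\alpha_0$,
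\begin{equation*}
  \mathbb EQ(\alpha)=\bar D(\alpha),\qquad \operatorname{Var}Q(\alpha)=2D_2(\alpha/t)+t\int(v_\alpha^0)^2\dd\mu\le(2+\alpha_0^{-1})\bar D(\alpha).
\end{equation*}
In $[\alpha_0,4t^{3/4}]$, take the endpoint $\alpha_0$ and the points where $\bar D=(1+\delta)^j\bar D(4t^{3/4})$, $j\ge0$. By Chebyshev's inequality, $|Q/\bar D-1|\le\delta$ at all these points, except with probability $c_\delta/\bar D(4t^{3/4})\to0$. Both $Q$ and $\bar D$ are decreasing, so then $|Q/\bar D-1|\le3\delta$ on the whole interval. Hence $Q=(1+\op)\bar D$ on $[\alpha_0,4t^{3/4}]$.

\medskip\noindent\emph{The second part of \eqref{eq:n1}, and \eqref{eq:n2}.} Let $\alpha_0\le\gamma\le\alpha\le2t^{3/4}$. For $\gamma<\alpha$ the resolvent identity gives
\begin{equation*}
  (n_\alpha,n_\gamma)=\frac{Q(\gamma)-Q(\alpha)}{\alpha-\gamma},\qquad \|n_\gamma-n_\alpha\|\le(1-\gamma/\alpha)\|n_\gamma\| .
\end{equation*}
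If $\alpha\ge(1+\delta)\gamma$, the first identity shows that $(n_\alpha,n_\gamma)$ differs from its mean by $\op\rho_\gamma^2$. Otherwise we replace $\alpha$ by $(1+\delta)\gamma$. This changes $(n_\alpha,n_\gamma)$ by at most $\delta\|n_\gamma\|^2\le\delta Q(\gamma)/\gamma$, and its mean by at most $\delta\rho_\gamma^2$. Since $\delta$ is arbitrary and $\mathbb E\|n_\alpha\|^2=V_\alpha$, both claims follow.

\medskip\noindent\emph{The estimate \eqref{eq:n3}.} We work on the event $Q\le2\bar D$, on which $\|n_\gamma\|\le\sqrt2\rho_\gamma$. We first reduce to comparable parameters. If $\gamma>\delta^{-2}\alpha$, then $\rho_\gamma\le\delta\rho_\alpha$, and the Cauchy--Schwarz inequality suffices. For $\alpha'<\alpha$ we have
\begin{equation}\label{eq:bdiff}
  b_\alpha-b_{\alpha'}=(1-\alpha'/\alpha)\,tHR_{\alpha'}b_\alpha,\qquad\|b_{\alpha'}\|\le\|b_\alpha\| .
\end{equation}
Also $\|tHR_{\alpha'}n_\gamma\|^2\le Q(\gamma)/\alpha'$, because $h^2(\alpha'+h)^{-2}(\gamma+h)^{-1}\le1/\alpha'$ for $h\ge0$. If $\alpha>\delta^{-2}\gamma$, we may therefore replace $\alpha$ by $\alpha'=\delta^{-2}\gamma$, at a cost of at most $\sqrt2\delta\|b_\alpha\|\rho_\gamma$.

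It remains to treat $\delta^2\le\alpha/\gamma\le\delta^{-2}$. Round $\alpha$ down and $\gamma$ up to integer powers of $1+\delta$. By \eqref{eq:bdiff} and the bound on $n_\gamma-n_\alpha$ above, the cost is at most $3\delta\|b_\alpha\|\rho_\gamma$. Each grid value $\gamma$ is now paired with at most $c_\delta$ values of $\alpha$.

Call a grid value $\gamma$ \emph{active} if $V_\gamma\ge\delta^2\rho_\gamma^2$. If $\gamma$ is not active, then $\|n_\gamma\|^2\le(\delta^2+\op)\rho_\gamma^2$, which is enough. If $\gamma$ is active, we use $\operatorname{Var}(b_\alpha,n_\gamma)\le\|b_\alpha\|^2/\gamma$ to get
\begin{equation*}
  \mathbb P\big(|(b_\alpha,n_\gamma)|>\delta\|b_\alpha\|\rho_\gamma\big)\le\frac1{\delta^2\bar D(\gamma)} .
\end{equation*}
At an active value,
\begin{equation*}
  \bar D\Big(\frac\gamma{1+\delta}\Big)-\bar D(\gamma)\ge\frac\delta{1+\delta}\,\gamma V_\gamma\ge\frac{\delta^3}2\bar D(\gamma).
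\end{equation*}
So $\bar D$ grows geometrically along the active values as $\gamma$ decreases, and the above probabilities sum to at most $c_\delta/\bar D(2t^{3/4})\to0$. Altogether, w.h.p.\ $|(b_\alpha,n_\gamma)|\le c\delta\|b_\alpha\|\rho_{\min(\alpha,\gamma)}$ for all $\alpha$ and $\gamma$, with an absolute constant $c$. This proves \eqref{eq:n3}. \qed

\section{Derivative with respect to the hyperparameter}\label{app:deriv}

We prove \eqref{eq:Gder}. Let $\alpha\in I_t(M)$, and drop the subscript $\alpha$. For $\eta,w\in C(\K)$ define
\begin{equation*}
  (P\eta)(a)=(a,CH[\eta\lambda]Ca),\qquad Zw=\tfrac12C\int a\,w\dd\lambda .
\end{equation*}
Since $H[\lambda]\le C^{-1}$, we have $|P\eta|\le\|\eta\|_\infty v$. As in Lemma \ref{lem:rem}, $\|Zw\|\le\alpha^{-1/2}\|w\|_{L^2(\lambda)}$. Thus, by \eqref{eq:e1},
\begin{equation}\label{eq:Z}
  |w|\le v\quad\Longrightarrow\quad\|Zw\|^2\le\|v\|_\infty\,d/\alpha=\op .
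\end{equation}

Regard \eqref{eq:opt} as a system for $(\bar x,v)\in X\times C(\K)$. After its first component is multiplied by $C$, the linearized system with right side $(f,g)$ is
\begin{equation*}
  u+Zw=f,\qquad w+P\eta=g,\qquad\text{where }\eta=Au+w/2 .
\end{equation*}
Eliminating $u$ and $w$ gives the equivalent equation
\begin{equation}\label{eq:eta}
  \eta=Af-AZg+\tfrac12g+(AZP-\tfrac12P)\eta .
\end{equation}
By \eqref{eq:Z}, the operator $AZP-\frac12P$ on $C(\K)$ has norm $\op$. The linearized system is therefore w.h.p.\ invertible. The implicit function theorem and uniqueness show that the solution is continuously differentiable in $\alpha$.

Let a dot denote $\alpha\,\mathrm d/\mathrm d\alpha$. Then $(u,w)=(\dot{\bar x},\dot v)$ solves the linearized system with $f=-\alpha C\bar x$ and $g(a)=-\alpha\|Ca\|^2$, and $\dot\lambda=\eta\lambda$. Here $|g|\le v$ and
\begin{equation*}
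 \|Af\|_\infty\le(\alpha\|v\|_\infty)^{1/2}\|\bar x\|\le c\,\omega_\alpha .
\end{equation*}
From \eqref{eq:eta} and \eqref{eq:Z} we get $\|\eta\|_\infty=\op$ and $\dot{\bar x}=-\alpha C\bar x+\op$. Next, applying the dot to $\alpha C$ gives $\alpha CH[(1-\eta)\lambda]C$. Together with \eqref{eq:e1}, this yields
\begin{equation*}
  \dot d/\alpha=-(1+\op)\tr(C-\alpha C^2)=-V_\alpha+\op .
\end{equation*}
Finally, $0\le\alpha C\le I$, and so \eqref{eq:hess}, \eqref{eq:small} and \eqref{eq:e3} give
\begin{equation*}
  (\bar x,\alpha C\bar x)^{1/2}\le\|\Delta_\alpha\|+(\xd,\alpha C\xd)^{1/2}=V_\alpha^{1/2}+\op .
\end{equation*}
Differentiating \eqref{eq:G} and using $a_0\ge1$, we conclude that
\begin{equation*}
  \dot G\le\frac{\dot d-d}\alpha+2(\bar x,\alpha C\bar x)+\op\le-\rho_\alpha^2+V_\alpha+\op=-\frac{D_2(\alpha/t)}\alpha+\op .
\end{equation*}
This is \eqref{eq:Gder}. \qed

\end{document}
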